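# Crystallization of Gauss-LP Quadrature on the Disk

Claude

*Autonomous unpublished manuscript*

**Abstract** Ryu and Boyd construct quadratures by minimizing the integral of $x_1^m+\cdots+x_d^m$ over the nonnegative measures that share the moments of degree less than $m$ with a given measure. We determine where the solutions put their mass as $m\to\infty$, for a continuous, strictly positive weight on the closed unit disk. The disk splits into infinitely many regions, bounded by explicit quartic curves that do not depend on the weight. Magnified by $m$ about most points of the $k$th region, the solution approaches a periodic pattern with $k$ equal point masses per cell. All but a vanishing part of the mass lies in $(c_*+o(1))n$ clusters of diameter $o(1/m)$, where $n$ is the number of moments and $c_*\approx0.3522$ is explicit. The total number of nodes, which we bound only from below, therefore exceeds the parameter count $n/3$ by a fixed proportion. The proof rests on a formula for the limiting optimal value, valid for such weights on the ball in every dimension.

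**Keywords** Gauss quadrature · Semi-infinite programming · Outer functions · Crystallization

**Mathematics Subject Classification** 65D32 · 90C34 · 42C05

## 1 Gauss-LP Quadrature

We begin with the construction of Ryu and Boyd [12]. Let $\Omega$ be the closed unit ball in $\mathbf R^d$, and let $dq=w\,dx$, where $w$ is continuous and strictly positive on $\Omega$. Let $\mathcal P_m$ be the space of polynomials of total degree less than $m$, and let $n=\dim\mathcal P_m$. Writing $\mu(f)=\int f\,d\mu$, consider the linear program (LP)

$$
\begin{array}{ll}
\text{minimize} & \mu(r_m)\\
\text{subject to} & \mu(p)=q(p),\quad p\in\mathcal P_m,\\
&\mu\ge0,
\end{array}\tag{1}
$$

whose variable is a measure $\mu$ on $\Omega$. Here $r_m=x_1^m+\cdots+x_d^m$ is the *sensitivity function*. A finitely supported solution is a *Gauss-LP quadrature*, and one with at most $n$ nodes always exists [12, Theorem 2]. Throughout, $\mu_m$ is an arbitrary solution of (1), and $N_m=|\mathbf{supp}\,\mu_m|$, which may be infinite.

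For $d=1$ and even $m$, the solution is the Gauss quadrature, whose behavior for large $m$ is classical [13]. For smooth $w$, the interior nodes $x=\cos\theta$ are nearly equally spaced in $\theta$, with spacing $2\pi/m$. Their offset is given by the conjugate function of $\log w(\cos\theta)$, and the error on $x^m$ is governed by the geometric mean of $w(\cos\theta)$.

We ask what replaces this picture on the disk, which is the first example in [12]. *Where are the nodes of a Gauss-LP quadrature of high order?* One might expect the part of a product grid that lies in the disk. We show that a locally shifted product grid is correct in the region $x_1^2+x_2^2+3x_1^2x_2^2<1$. Outside this region each grid point splits into two points, then into three, and so on without end as we approach the boundary.

Earlier work on this LP concerns node counts and algorithms. Ryu and Boyd computed solutions on the disk for $m\le20$. Riener and Schweighofer [9] used a program of the same kind to obtain rules with at most about $3n/4$ nodes, which may lie anywhere in the plane. Riener and Turatti [10] treated algebraic curves, and Jakeman and Narayan [5] developed the method numerically.

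The local description of $\mathcal P_m$ by band-limited functions, which we use, underlies the universality results of Kroó and Lubinsky [7] and was developed for centrally symmetric convex bodies by Huang [4]. Huang also shows that positive rules whose size is asymptotic to the dimension lower bound ($n/4$ in the plane) must follow the equilibrium measure. To our knowledge, neither the asymptotic optimal value nor the local structure of the solutions of (1) was known for $d\ge2$.

## 2 The Limiting Problem

From now on $d\ge2$. Let $\Omega_0$ be the open ball with the coordinate hyperplanes removed. On $\Omega_0$ we use the coordinates $\Theta=(\theta_1,\ldots,\theta_d)$, where $\cos\theta_j=x_j$ and $\theta_j\in(-\pi,\pi)$ has the sign of $x_{j+1}$ (with $x_{d+1}=x_1$). Define

$$
Q_x(\xi)=|\xi|^2-\sum_{j\ne l}\xi_j\xi_l\cot\theta_j\cot\theta_l .
$$

This equals $|g|^2-(x\cdot g)^2$ for $g=\nabla(\xi\cdot\Theta)$, so it is positive definite. As we will see, $\mathcal P_m$ reproduces the oscillation $e^{im\xi\cdot\Theta}$ near $x$ when $Q_x(\xi)<1$, and is almost orthogonal to it when $Q_x(\xi)>1$.

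Let $\mathbf T=\mathbf R/2\pi\mathbf Z$, and write $\hat\nu(\xi)=\int e^{-i\xi\cdot s}\,d\nu(s)$ for a measure $\nu$ on $\mathbf T^d$. Let $\mathcal A(x)$ be the set of probability measures on $\mathbf T^d$ with $\hat\nu(\xi)=0$ for all $\xi\in\mathbf Z^d$ such that $0<Q_x(\xi)<1$. Put

$$
D(x)=\bigl\{(|\hat\nu(e_1)|,\ldots,|\hat\nu(e_d)|):\nu\in\mathcal A(x)\bigr\}.
$$

For each $j$, the ball is swept out by the ellipses

$$
x_j=\cos\theta,\qquad x'=\tau\sin\theta,\qquad -\pi<\theta\le\pi .
$$

Here $x'$ collects the other coordinates, and $\tau$ ranges over the half $H_j$ of the unit ball of $\mathbf R^{d-1}$ on which the entry corresponding to $x_{j+1}$ is positive. Thus $\theta=\theta_j$ and $dx=|\sin\theta|^d\,d\theta\,d\tau$. For a bounded measurable $f\ge0$, we add up its geometric means along these ellipses:

$$
G_j(f)=\int_{H_j}\exp\left(\frac1{2\pi}\int_{-\pi}^{\pi}\log f\,d\theta\right)d\tau .
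$$

The *limiting problem* is

$$
\begin{array}{ll}
\text{maximize} & G_1(\rho_1w)+\cdots+G_d(\rho_dw)\\
\text{subject to} & \rho(x)\in D(x)\quad\text{for almost every }x,
\end{array}\tag{2}
$$

whose variable is a measurable function $\rho:\Omega\to[0,1]^d$.

**Theorem 1** *The optimal value $S$ of (2) is attained, and*

$$
\lim_{m\to\infty}2^m\bigl(q(r_m)-\mu_m(r_m)\bigr)=2^{2-d}\pi S .
$$

All proofs are in the appendix. We can think of $\nu\in\mathcal A(x)$ as the arrangement of mass within one period of $m\Theta$ near $x$, and of $\rho_j$ as its degree of alignment in the $j$th coordinate. The moment constraints act in two ways. Locally, they restrict $\nu$ to $\mathcal A(x)$. Globally, they tie together the phases of $\hat\nu(e_j)$ along each ellipse, and this produces the geometric means.

On the disk the local constraints are simple. For $d=2$,

$$
Q_x(\xi)=(1-\kappa)|\xi|^2+\kappa(\xi_1-\xi_2)^2,\qquad
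\kappa=\kappa(x)=\frac{|x_1x_2|}{\sqrt{(1-x_1^2)(1-x_2^2)}}<1 .\tag{3}
$$

An integer vector with $\xi_1\ne\xi_2$ has $Q_x(\xi)\ge1$. So the only constraints in $\mathcal A(x)$ are $\hat\nu(l,l)=0$ for $0<|l|<k(x)$, where

$$
k(x)=\left\lceil\frac1{\sqrt{2-2\kappa(x)}}\right\rceil .\tag{4}
$$

We call $k(x)$ the *phase* of $x$. Phases $l$ and $l+1$ meet along the quartic curve $\kappa=1-1/(2l^2)$. These curves are nested and accumulate at the unit circle.

**Theorem 2** *Let $k\ge1$ and $\beta>0$. Among probability measures on $\mathbf T^2$ with $\hat\nu(l,l)=0$ for $0<l<k$, the integral of $\cos s_1+\beta\cos s_2$ has a unique maximizer. It is the uniform measure on the $k$ points*

$$
P_{k,\beta}=\bigl\{\bigl(\arg(1+\beta\omega),\ \arg(\beta+\omega)\bigr):\ \omega^k=(-1)^{k-1}\bigr\}.
$$

For example, $P_{1,\beta}=\{0\}$ and $P_{2,\beta}=\{\pm(\arctan\beta,\ \pi/2-\arctan\beta)\}$. The proof is Markov's interpolation argument for extremal moment problems [6], applied to the variable $s_1+s_2$.

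## 3 Gauss-LP Nodes on the Disk

In this section and the next, $d=2$, so $n=m(m+1)/2$. We write

$$
d\Theta=\frac{dx}{\sqrt{(1-x_1^2)(1-x_2^2)}},\qquad dq=W\,d\Theta .
$$

To see individual nodes we magnify $\mu_m$ about a point $x\in\Omega_0$. The result is the measure $\mu_{m,x}$ on $\mathbf R^2$ given by

$$
\mu_{m,x}(f)=\frac{m^2}{W(x)}\int_{\Omega_0}f\bigl(m\Theta(y)-m\Theta(x)\bigr)\,d\mu_m(y).
$$

**Theorem 3** *Let $d=2$.*

(a) *Problem (2) has a unique solution $\rho$, up to null sets. The function $\log\rho_j$ is integrable on almost every ellipse of the $j$th family. For almost every $x$ there is a $\beta(x)>0$ such that $\rho(x)$ maximizes $\rho_1+\beta(x)\rho_2$ over $D(x)$.*

(b) *Let $\psi_j$ be the conjugate function of $\log(\rho_jw)$ along the ellipses of the $j$th family, let $\psi=(\psi_1,\psi_2)$, and define the periodic set*

$$
\Lambda_{m,x}=\bigl\{v\in\mathbf R^2:\ (m+2)\Theta(x)+\psi(x)+v\in P_{k(x),\beta(x)}\pmod{2\pi}\bigr\}.
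$$

*Then for every continuous $f$ with compact support,*

$$
\mu_{m,x}(f)-\frac{4\pi^2}{k(x)}\sum_{v\in\Lambda_{m,x}}f(v)\longrightarrow0
$$

*in measure, as a function of $x\in\Omega_0$.*

Nothing in (1) asks for a discrete or periodic measure, and we do not assume that the solution is unique. Nevertheless, all solutions approach the same crystal. The weight affects its offset $\psi$ and its shape parameter $\beta$, but not its periods or the number of points in a cell.

The proof uses only feasibility and the limit in Theorem 1. The conclusion therefore holds for any feasible measures whose objective values are within $o(2^{-m})$ of optimal.

## 4 Counting the Nodes

The numerical method of [12] groups nearby points into clusters and replaces each cluster by a node. Theorem 3 lets us count the clusters that carry the mass.

**Theorem 4** *Let $d=2$. There are finite sets $Y_m\subset\Omega_0$ and numbers $\varepsilon_m\to0$ such that the sets $\Delta_y=\{x\in\Omega_0:|\Theta(x)-\Theta(y)|<\varepsilon_m/m\}$, $y\in Y_m$, are disjoint and satisfy*

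$$
\mu_m(\Delta_y)=(1+o(1))\frac{4\pi^2W(y)}{k(y)m^2}\quad\text{uniformly in }y,
\qquad
\mu_m\Bigl(\Omega\setminus\bigcup_{y\in Y_m}\Delta_y\Bigr)\to0 .
$$

*Moreover, $n^{-1}\sum_{y\in Y_m}\delta_y$ converges weakly to $k\,d\Theta/(2\pi^2)$. In particular, $|Y_m|/n\to c_*$ and $\liminf N_m/n\ge c_*$, where*

$$
c_*=\frac14+\frac2{\pi^2}\sum_{l\ge1}\ \sum_{p=1,3,5,\ldots}\frac1{p^2(4l^2-1)^p}\approx0.3522 .
$$

The measure $k\,d\Theta$ plays the role of the arcsine law. Like the arcsine law, it does not depend on $w$. However, its density jumps along infinitely many curves, and it is not a multiple of the equilibrium measure $dx/(2\pi\sqrt{1-|x|^2})$.

The terms with $p=1$ already give $c_*>1/4+1/\pi^2>1/3$. A rule with $N$ nodes has $3N$ parameters, so for large $m$ the sensitivity function $x_1^m+x_2^m$ uses more nodes than a parameter count suggests.

Theorem 4 does not see nodes of negligible weight, or several nodes within one cluster. In general, clusters cannot be replaced by nodes in its statement.

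**Theorem 5** *Let $d=2$. For a residual set of strictly positive weights $w\in C(\Omega)$, every sequence of solutions of (1) satisfies $\limsup N_m/n\ge c_*+0.014$.*

## 5 Examples

### 5.1 Area Measure on the Disk

Take $w=1$. If both coordinate marginals of $\mu_m$ were Gauss quadratures, the limit in Theorem 1 would be $2\pi$. In fact it lies strictly between $4$ and $2\pi$. The upper bound holds because $(1,1)\notin D(x)$ when $k(x)\ge2$. For the lower bound, taking $s_1=s_2$ uniform on $(-\pi/2,\pi/2)$ shows that $(2/\pi,2/\pi)\in D(x)$ everywhere, and this choice can be improved in phase 1.

Table 1 compares $c_*n$ with the counts reported in [12]. The last row counts the points of the disk whose coordinates are both zeros of the Chebyshev polynomial $U_{m/2}$.

**Table 1** Node counts on the disk

| $m$ | 6 | 8 | 10 | 12 | 14 | 16 | 18 | 20 |
|---|---|---|---|---|---|---|---|---|
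| Gauss-LP [12] | 9 | 20 | 21 | 36 | 37 | 57 | 65 | 80 |
| $c_*n$, rounded | 7 | 13 | 19 | 27 | 37 | 48 | 60 | 74 |
| Product grid | 9 | 12 | 21 | 24 | 37 | 40 | 57 | 60 |

The agreement with the grid at $m=6,10,14$ might suggest that $N_m/n\to1/4$ along a subsequence. Theorem 4 rules this out. On the other hand, the number of clusters is asymptotically about $70\%$ of the $m^2/4$ nodes of Peirce's rule [8].

### 5.2 Laplacian Eigenfunctions on a Rectangle

Ryu and Boyd also propose Neumann eigenfunctions as test functions, with the next eigenfunction as the sensitivity function. For area measure on a rectangle, the crystals of Theorem 2 solve this problem exactly, provided the sensitivity function depends on both variables.

Take the rectangle $[0,\pi/a_1]\times[0,\pi/a_2]$ and $r=\cos(b_1x_1)\cos(b_2x_2)$, where $b_j$ is a positive integer multiple of $a_j$. Label the axes so that $b_1\ge b_2$. The test functions are the $n$ Neumann eigenfunctions with eigenvalue less than $\lambda=b_1^2+b_2^2$.

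**Theorem 6** *Let $k=\lceil\sqrt\lambda/(2b_2)\rceil$. Among nonnegative measures on the rectangle that agree with area measure on these test functions, $\mu(r)$ has a unique minimizer. Its nodes are the points with*

$$
\sin(b_1x_1)=0,\qquad\cos\bigl(k(b_2x_2+\pi/2)\bigr)=0,\qquad r(x)<0 .
$$

*Its weights are equal, except that they are halved on edges and quartered at corners. For a fixed rectangle, as $r$ ranges over these eigenfunctions and $\lambda\to\infty$, the set of limit points of $N/n$ is $[\sqrt3/(2\pi),\sqrt3/\pi]$, where $N$ is the number of nodes.*

When $k=1$ and the integers $b_1/a_1$ and $b_2/a_2$ differ by one, the map $x_j\mapsto\cos(a_jx_j)$ takes these nodes to the Padua points [2].

## 6 Conclusion and Extensions

For continuous, strictly positive weights on the disk, we have found the limiting optimal value of (1) and the positions and weights of the clusters that carry its solutions. We have not found the asymptotics of $N_m$ itself, even for $w=1$.

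Theorem 1 holds in every dimension, but our solution of the local problem is planar. For $d\ge3$ the integer vectors with $Q_x(\xi)<1$ need not lie on a line, and we do not know the optimal patterns. Another variation is a sum of three powers of linear forms on the disk. It has three rapidly varying angles in two dimensions, and it would be interesting to know whether the nodes then form a quasicrystal.

## Appendix 1: Notation

We write $O(m^{-\infty})$ for a quantity that is $O(m^{-A})$ for every $A$, and $\Pi_m$ for the orthogonal projection of $L^2(\Omega,dx)$ onto $\mathcal P_m$. For a function $f$ on $\mathbf T$, we write $\langle f\rangle$ for its mean and $\mathcal Hf$ for its conjugate function, normalized by $\mathcal H\cos=\sin$ and $\mathcal H1=0$.

Extend $\Theta$ to $\Omega$ by taking $\theta_j\in[0,\pi]$ when $x_{j+1}=0$. Put

$$
\Phi_m(x)=m\Theta(x)+(\pi,\ldots,\pi)\in\mathbf T^d,\qquad\Gamma(s)=\cos s_1+\cdots+\cos s_d .
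$$

The Riemann–Lebesgue lemma, in the coordinates $\Theta$, gives

$$
\int_\Omega f\,e^{i\xi\cdot\Phi_m}\,dx\to0\qquad\text{for }f\in L^1(\Omega),\ \xi\in\mathbf Z^d\setminus\{0\}.\tag{5}
$$

We have $\Gamma\circ\Phi_m=-\sum_jT_m(x_j)$, where the Chebyshev polynomial $T_m$ has leading coefficient $2^{m-1}$. So, uniformly over feasible $\mu$,

$$
2^{m-1}\bigl(q(r_m)-\mu(r_m)\bigr)=\mu(\Gamma\circ\Phi_m)+o(1).\tag{6}
$$

The set $\mathcal A(x)$ is convex, weakly compact, and closed under convolution with probability measures. By translation, each $\rho\in D(x)$ is realized by some $\nu\in\mathcal A(x)$ with $\hat\nu(e_j)=\rho_j$ for all $j$. Hence $D(x)$ is compact and convex. Convolution with product measures shows that it is *downward closed*: if $\rho\in D(x)$ and $0\le\rho'\le\rho$, then $\rho'\in D(x)$.

Let $U$ be the set of $x\in\Omega_0$ with $Q_x(\xi)\ne1$ for every integer vector $\xi$ other than $\pm e_1,\ldots,\pm e_d$. Since $Q_x$ is positive definite and continuous in $x$, the set $U$ is open, and $\{\xi\in\mathbf Z^d:Q_x(\xi)<1\}$ is locally constant on it. The function $x\mapsto Q_x(\xi)$ is analytic on each component of $\Omega_0$ and tends to $|\xi|^2$ at the origin, so $U$ has full measure.

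## Appendix 2: Miscellaneous Theorems

Let $H^\infty$ be the set of bounded functions $B$ on $\mathbf T$ with $\langle Be^{il\theta}\rangle=0$ for all $l\ge1$.

**Theorem 7** *If $B\in H^\infty$, then $|\langle B\rangle|\le\exp\langle\log|B|\rangle$. If $F\ge0$ is bounded and $\log F$ is integrable, there is exactly one $B\in H^\infty$ with $|B|=F$ and $\langle B\rangle=\exp\langle\log F\rangle$, namely the outer function $Fe^{i\mathcal H\log F}$ [11, Ch. 17].*

For $F=f|\sin\theta|^d$, the outer function is

$$
2^{-d}(1-e^{2i\theta})^d\,f\,e^{i\mathcal H\log f},\tag{7}
$$

and its mean is $2^{-d}\exp\langle\log f\rangle$.

The next lemma is a standard nonstationary phase estimate.

**Lemma 1** *Let $\chi\in C_c^\infty(\Omega_0)$, let $\Xi\subset\mathbf R^d$ be compact, and put $f=\chi e^{im\xi\cdot\Theta}$. The following hold uniformly for $\xi\in\Xi$.*

(a) *If $Q_x(\xi)<1$ on $\mathbf{supp}\,\chi\times\Xi$, then $\|f-\Pi_mf\|_\infty=O(m^{-\infty})$. Consequently, $|\mu(f)-q(f)|\le q(\Omega)\,O(m^{-\infty})$ for all $\mu$ feasible for (1).*

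(b) *If $Q_x(\xi)>1$ on $\mathbf{supp}\,\chi\times\Xi$, then $\|\Pi_mf\|_\infty=O(m^{-\infty})$.*

*Proof* Let $L=-\operatorname{div}((I-xx^T)\nabla)$. The space $L^2(\Omega,dx)$ has an orthonormal basis of polynomials, graded by degree, in which an element $Y$ of degree $l$ satisfies $LY=\lambda Y$ with $\lambda=l(l+d)$ [3, §5.2]. The number of elements of degree $l$ grows polynomially in $l$. By Markov's inequality, so do their supremum norms.

For $g\in C_c^\infty(\Omega_0)$,

$$
(L-\lambda)(ge^{im\xi\cdot\Theta})=\bigl((m^2Q_x(\xi)-\lambda)g+mL_1g+Lg\bigr)e^{im\xi\cdot\Theta},
$$

where $L_1$ is a first-order operator with coefficients smooth in $x$ and $\xi$. The left-hand side is orthogonal to $Y$.

Suppose that $l\ge m$ in case (a), or $l<m$ in case (b). For large $m$ we then have $|m^2Q_x(\xi)-\lambda|\ge c(m+l)^2$ on $\mathbf{supp}\,\chi$, with $c>0$. Take $g=\chi/(m^2Q_x(\xi)-\lambda)$. The identity shows that $\int fY\,dx$ is unchanged when $\chi$ is replaced by $\chi_1=-mL_1g-Lg$. The support does not grow, and

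$$
\|\chi_1\|_{C^p}\le C_p(m+l)^{-1}\|\chi\|_{C^{p+2}}
$$

for every $p$. Iterating gives $\int fY\,dx=O((m+l)^{-A})$ for every $A$. Summing over the relevant basis elements proves both norm estimates. Finally, $\mu$ and $q$ have the same mass and agree on $\Pi_mf$. □

The second lemma shows that the weights of a crystal are determined by its support.

**Lemma 2** *Let $0\le\kappa<1$, and define $Q$ and $k$ by (3) and (4). Let $\Lambda\subset\mathbf R^2$ be a translate of $P_{k,\beta}+2\pi\mathbf Z^2$. There is exactly one measure $\sigma$ on $\Lambda$ with bounded weights such that the Fourier transform of $\sigma-dv$ vanishes on $\{Q<1\}$. All its weights equal $4\pi^2/k$.*

*Proof* Write $\Lambda=\bigcup_{l=1}^k(v_l+2\pi\mathbf Z^2)$ and $\mathbf 1=(1,1)$. Since $(1+\beta\omega)(\beta+\omega)=\omega|1+\beta\omega|^2$ for $|\omega|=1$, the numbers $z_l=e^{-i\mathbf 1\cdot v_l}$ are the $k$th roots of a number of modulus one. By Poisson summation, equal weights $4\pi^2/k$ have the stated property.

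We claim that every coset of $\mathbf Z^2$ in $\mathbf R^2$ contains a point $\xi$ with

$$
Q(\xi+p\mathbf 1)<1,\qquad p=0,\ldots,k-1 .
$$

If $k=2$, take $\xi\in(-1,0]^2$. By strict convexity, $Q<1$ on $\pm[0,1]^2$ except at $\pm e_1$ and $\pm e_2$, so the claim holds.

If $k\ne2$, put $\eta=\sqrt{2-2\kappa}$. Then $k\eta\le3/2$, because $\eta\le\sqrt2$ and $(k-1)\eta<1$. Choose $\xi$ so that the midpoint of the progression is $t\mathbf 1+u(1/2,-1/2)$ with $|t|,|u|\le1/2$. In these coordinates $Q=\eta^2t^2+(1-\eta^2/4)u^2$. On the progression, therefore, $Q\le k^2\eta^2/4+1/4<1$. This proves the claim.

The difference of two measures with the stated property has Fourier transform $\sum_le^{-i\xi\cdot v_l}C_l(\xi)$, where the $C_l$ are $\mathbf Z^2$-periodic distributions. Near a point provided by the claim,

$$
\sum_{l=1}^kz_l^p\,e^{-i\xi\cdot v_l}C_l(\xi)=0,\qquad p=0,\ldots,k-1 .
$$

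This Vandermonde system forces each $C_l$ to vanish near that point. By periodicity, each $C_l$ vanishes everywhere. □

## Appendix 3: Proof of Main Results

### Appendix 3.1: Proof of Theorem 1

We pass to a limit that records both $x$ and $\Phi_m(x)$, as in two-scale convergence [1]. This gives an upper bound. We then construct feasible measures that approach the bound.

*Proof* **Upper bound.** Let $\nu$ be a weak limit, along a subsequence, of the images of $\mu_m$ under $x\mapsto(x,\Phi_m(x))$. The moment constraints imply $\mu_m\to q$ weakly. Hence $d\nu=d\nu_x(s)\,dq(x)$ for some probability measures $\nu_x$ on $\mathbf T^d$. Since $\Omega_0$ has full $q$-measure, we may pass to the limit with any bounded Borel function that is continuous on $\Omega_0\times\mathbf T^d$.

Let $\xi\in\mathbf Z^d\setminus\{0\}$, and let $\chi$ be smooth with compact support in $\{x\in\Omega_0:Q_x(\xi)<1\}$. Lemma 1(a) and (5) give $\int\chi(x)\hat\nu_x(\xi)\,dq(x)=0$. So $\nu_x\in\mathcal A(x)$ almost everywhere, and $\rho_j^\nu(x)=|\hat\nu_x(e_j)|$ defines a feasible point of (2).

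Fix $j$. On the ellipses of the $j$th family, put $z=e^{i\theta}$ and

$$
B_\tau(\theta)=\hat\nu_x(e_j)\,w(x)\,|\sin\theta|^d .
$$

We show that $B_\tau\in H^\infty$ for almost every $\tau$. For a multi-index $\alpha$ with $|\alpha|=a$, an integer $l\ge1$, and $m\ge a+l$, the polynomial

$$
(x')^\alpha T_{m-a-l}(x_j)=2^{-a}\operatorname{Re}\bigl[(i\tau)^\alpha(1-z^2)^az^le^{-im\theta}\bigr]
$$

belongs to $\mathcal P_m$. Its integral against $q$, and hence against $\mu_m$, tends to zero by (5). Therefore

$$
\operatorname{Re}\int_{H_j}(i\tau)^\alpha\bigl\langle(1-z^2)^az^lB_\tau\bigr\rangle\,d\tau=0 .
$$

This holds for every $l\ge1$, so we may insert the factor $(1-tz^2)^{-a}$, $0<t<1$, whose Taylor coefficients are real. Since $|1-z^2|\le2|1-tz^2|$, letting $t\uparrow1$ gives

$$
\operatorname{Re}\int_{H_j}(i\tau)^\alpha c_l(\tau)\,d\tau=0,\qquad c_l(\tau)=\langle z^lB_\tau\rangle .
$$

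Extend $c_l$ to the whole unit ball of $\mathbf R^{d-1}$ by $c_l(-\tau)=\overline{c_l(\tau)}$. All moments of the extension vanish, so $c_l=0$ almost everywhere, as required.

Theorem 7 now gives

$$
\int\cos s_j\,d\nu=2\pi\int_{H_j}\operatorname{Re}\langle B_\tau\rangle\,d\tau\le2^{1-d}\pi\,G_j(\rho_j^\nu w).\tag{8}
$$

Summing over $j$ and using (6), we obtain $\limsup2^m(q(r_m)-\mu_m(r_m))\le2^{2-d}\pi S$.

**Lower bound.** Let $\rho$ be feasible for (2), and let $0<\varepsilon<1$. Approximate $\rho$ in $L^1$ by a function that equals the average of $\rho$ on each of finitely many disjoint closed cubes $E_l\subset U$ and vanishes elsewhere. The sets $\mathcal A(x)$ and $D(x)$ are constant on $E_l$. By convexity, the average is realized by a measure in $\mathcal A(x)$ with nonnegative coefficients at $e_1,\ldots,e_d$. Let $h_l\ge0$ be a Fejér mean of this measure, normalized to have mean one.

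Choose smooth cutoffs $0\le\chi_l\le1$ supported in $E_l$, and set

$$
h(x,s)=(1-\varepsilon)\Bigl(1+\sum_l\chi_l(x)(h_l(s)-1)\Bigr)+\varepsilon\Bigl(1+\frac{\Gamma(s)}{2d}\Bigr)=\sum_\xi\hat h(x,\xi)e^{i\xi\cdot s}.
$$

The last sum is finite, $h\ge\varepsilon/2$, and $\hat h(x,0)=1$. For $\xi\notin\{0,\pm e_1,\ldots,\pm e_d\}$, the coefficient $\hat h(\cdot,\xi)$ has compact support in $\{x\in\Omega_0:Q_x(\xi)>1\}$.

The functions $\rho_j^\circ=\hat h(\cdot,e_j)$ are smooth and take values in $[\varepsilon/(4d),1]$. By refining our choices, we can make them arbitrarily close in measure to $(1-\varepsilon)\rho_j+\varepsilon/(4d)$. Choose also a smooth $w^\circ$, uniformly close to $w$, with $0<w^\circ\le w$. By bounded convergence and the monotonicity of $G_j$, we can arrange that

$$
\sum_jG_j(\rho_j^\circ w^\circ)\ge(1-\varepsilon)\sum_jG_j(\rho_jw)-\varepsilon .
$$

On each ellipse of the $j$th family, let $B_{j,\tau}$ be the outer function (7) with $f=\rho_j^\circ w^\circ$. Then $u_j=B_{j,\tau}/|B_{j,\tau}|$ is a smooth function of $x\in\Omega_0$. Define

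$$
F_m=w^\circ\sum_\xi\hat h(\cdot,\xi)\,u_1^{\xi_1}\cdots u_d^{\xi_d}\,e^{i\xi\cdot\Phi_m}.
$$

The sum is a value of $h$, so $F_m\ge\varepsilon w^\circ/2$.

The term with $\xi=e_j$, multiplied by $dx$, is $-B_{j,\tau}e^{im\theta}\,d\theta\,d\tau$. An element of $\mathcal P_m$ restricts on each ellipse to a trigonometric polynomial of degree less than $m$. Since $B_{j,\tau}\in H^\infty$, this term and its conjugate are exactly orthogonal to $\mathcal P_m$. Lemma 1(b) applies to all remaining terms with $\xi\ne0$. Hence $\|\Pi_m(F_m-w^\circ)\|_\infty\to0$, and

$$
d\mu=\bigl(F_m-\Pi_m(F_m-w^\circ)+w-w^\circ\bigr)\,dx
$$

is feasible for (1) when $m$ is large. By (5) and (7),

$$
\mu(\Gamma\circ\Phi_m)\to\sum_j\operatorname{Re}\int_\Omega w^\circ\rho_j^\circ u_j\,dx=2^{1-d}\pi\sum_jG_j(\rho_j^\circ w^\circ).
$$

Using (6), letting $\varepsilon\to0$, and taking the supremum over $\rho$ gives the matching lower bound.

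It follows that for every limit $\nu$ as above, $\rho^\nu$ solves (2) and equality holds in (8) for each $j$. In particular, $S$ is attained. □

### Appendix 3.2: Proof of Theorem 2

*Proof* Put $\sigma=s_1+s_2$ and $F(t)=\sqrt{1+\beta^2+2\beta t}$. Then

$$
\cos s_1+\beta\cos s_2=\operatorname{Re}\bigl[e^{-is_1}(1+\beta e^{i\sigma})\bigr]\le F(\cos\sigma).\tag{9}
$$

Let $\omega$ range over the roots of $\omega^k=(-1)^{k-1}$. None of them is $-1$, and $1$ is among them exactly when $k$ is odd. Let $p$ be the polynomial of degree less than $k$ that interpolates $F$ at the numbers $\operatorname{Re}\omega$, counted with multiplicity. At every other $t\in[-1,1]$, the remainder formula gives

$$
F(t)-p(t)=\frac{F^{(k)}(\zeta)}{k!}\prod_\omega(t-\operatorname{Re}\omega)
$$

for some $\zeta\in(-1,1)$. This includes $t=-1$ when $\beta=1$, since Rolle's theorem needs only continuity at that endpoint.

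The derivative has sign $(-1)^{k-1}$. The product is a square when $k$ is even, and $t-1$ times a square when $k$ is odd. So $F\le p$ on $[-1,1]$, with equality only at the interpolation points.

The constraints on $\nu$ fix $\int p(\cos\sigma)\,d\nu$, which is therefore an upper bound for the objective. A feasible $\nu$ attains it if and only if, almost surely, $e^{i\sigma}$ is one of the roots $\omega$ and equality holds in (9). The latter means that $s_1=\arg(1+\beta\omega)$, and then $s_2=\arg(\beta+\omega)$. For a probability measure on these $k$ points, the constraints form a Vandermonde system whose only solution is the uniform distribution. □

### Appendix 3.3: Proof of Theorem 3

*Proof of (a)* Let $\rho$ be any solution of (2). Take $\sigma$ uniform on $\mathbf T$ and put $(s_1,s_2)=(\sigma-\varepsilon\sin\sigma,\ \varepsilon\sin\sigma)$. The resulting measure lies in every $\mathcal A(x)$. Its coefficients at $e_1$ and $e_2$ are the Bessel values

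$$
J_1(\varepsilon)=\varepsilon/2+O(\varepsilon^3),\qquad J_0(\varepsilon)=1-O(\varepsilon^2).
$$

Suppose $\log\rho_1$ fails to be integrable on a set of ellipses of the first family with positive measure. These ellipses contribute nothing to $G_1$. On their union, replace $\rho$ by $(J_1(\varepsilon),J_0(\varepsilon)\rho_2)$, which is feasible because $D(x)$ is downward closed. This increases $G_1$ by at least a constant times $\varepsilon$ and decreases $G_2$ by $O(\varepsilon^2)$, a contradiction. The same argument applies to $\rho_2$.

Thus $\rho_1,\rho_2>0$ almost everywhere, and increasing either one on a set of positive measure strictly increases the objective. In phase 1 we have $D(x)=[0,1]^2$, so $\rho(x)=(1,1)$ and any $\beta>0$ will do.

In the other phases, $\rho(x)$ lies on the boundary of $D(x)$ almost everywhere. Otherwise we could multiply it by a constant greater than one on a set of positive measure. So $\rho(x)$ maximizes some nonzero functional $a\rho_1+b\rho_2$ over $D(x)$. Both coordinates can be decreased, so $a,b\ge0$.

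Suppose $b=0$. Since $(1,0)\in D(x)$, we get $\rho_1=1$. Then $s_1$ is constant under a measure $\nu$ realizing $\rho(x)$, and $\rho_2=|\hat\nu(1,1)|=0$, a contradiction. So $b>0$, and likewise $a>0$. Put $\beta(x)=b/a$.

By Theorem 2, for almost every $x$,

$$
\nu\in\mathcal A(x)\text{ and }\hat\nu(e_j)=\rho_j(x)\text{ for }j=1,2
\quad\Longrightarrow\quad
\nu\text{ is uniform on }P_{k(x),\beta(x)}.\tag{10}
$$

The same theorem shows that $\rho(x)$ is the only maximizer of $\rho_1+\beta(x)\rho_2$, so it is an extreme point of $D(x)$. Geometric means are concave, so the average of two solutions of (2) is a solution. Its values must also be extreme points, and therefore the two solutions agree almost everywhere.

*Proof of (b)* We first identify the limit $\nu$ of Appendix 3.1. We know that $\rho^\nu=\rho$ and that equality holds in (8). By (a) and Theorem 7, $B_\tau$ is the outer function (7) with $f=\rho_jw$, for almost every $\tau$. Since $(1-z^2)^2/4=-z^2\sin^2\theta$, this says

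$$
\hat\nu_x(e_j)=-\rho_j(x)\,e^{i(2\theta_j+\psi_j(x))}.
$$

By (10), $\nu_x$ is uniform on $P_{k(x),\beta(x)}-2\Theta(x)-\psi(x)+(\pi,\pi)$. So $\nu$ does not depend on the subsequence, and

$$
\Lambda_{m,x}=\{v:\Phi_m(x)+v\in\mathbf{supp}\,\nu_x\}.
$$

Next we record a local form of the moment constraints. Let $\chi\in C_c^\infty(\Omega_0)$, and let $g$ be a Schwartz function whose Fourier transform has compact support on which $Q_y<1$ for all $y\in\mathbf{supp}\,\chi$. Lemma 1(a) and Fourier inversion give

$$
(\mu_m-q)\bigl(\chi\cdot g(m\Theta-a)\bigr)=O(m^{-\infty})\quad\text{uniformly in }a\in\mathbf R^2.\tag{11}
$$

For any $\chi\ge0$, we can choose such a $g$ with $g\ge0$ everywhere and $g\ge1$ on the unit disk. Hence $\chi\mu_m$ gives mass $O(m^{-2})$ to every $\Theta$-disk of radius $1/m$. In particular, the measures $\mu_{m,x}$ are locally bounded, uniformly in $m$ and in $x$ in compact subsets of $\Omega_0$.

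We now show that $\mu_{m,x}$ concentrates near $\Lambda_{m,x}$. Fix a compact $E\subset\Omega_0$ and $R>0$. For a function $\phi\ge0$ on $\Omega\times\mathbf T^2$, put

$$
I_m(\phi)=\int_E\int_{|v|\le R}\phi(x,\Phi_m(x)+v)\,d\mu_{m,x}(v)\,dq(x).
$$

If $\phi$ is continuous, Fubini's theorem and uniform continuity give

$$
I_m(\phi)\le\pi R^2\int\phi(y,\Phi_m(y))\,d\mu_m(y)+o(1)\longrightarrow\pi R^2\int\phi\,d\nu .
$$

By the local bound, the functionals $I_m$ are uniformly Lipschitz for the norm $\int\sup_s|\phi(x,s)|\,dq(x)$. The function $\delta(x,s)=\operatorname{dist}(s,\mathbf{supp}\,\nu_x)$ is bounded, measurable in $x$, and 1-Lipschitz in $s$, so it is a limit of nonnegative continuous functions in this norm. Since $\int\delta\,d\nu=0$, we conclude that $I_m(\delta)\to0$.

Consequently, every subsequence has a further subsequence along which, for almost every $x$,

$$
\int_{|v|\le R}\operatorname{dist}(v,\Lambda_{m,x})\,d\mu_{m,x}(v)\to0\quad\text{for all }R.\tag{12}
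$$

Fix such an $x$. Consider any further subsequence along which $\Phi_m(x)$ converges and $\mu_{m,x}$ converges vaguely, say to $\sigma$. By (12), $\sigma$ is supported on the limit $\Lambda$ of the sets $\Lambda_{m,x}$.

Let $\chi\ge0$ be a cutoff equal to one near $x$. The magnifications of $\chi\mu_m$ also converge vaguely to $\sigma$, and their masses on unit disks are uniformly bounded. So $\sigma$ has bounded weights, and these magnifications converge on Schwartz functions.

If $\hat g$ is smooth with compact support in $\{Q_x<1\}$, then (11) applies once $\mathbf{supp}\,\chi$ is small enough. By the continuity of $W$, it gives $\sigma(g)=\int g\,dv$. Lemma 2 now shows that $\sigma$ has weight $4\pi^2/k(x)$ at every point of $\Lambda$.

By compactness, along the subsequence in (12) we have

$$
\mu_{m,x}-\frac{4\pi^2}{k(x)}\sum_{v\in\Lambda_{m,x}}\delta_v\to0\quad\text{vaguely, for almost every }x.\tag{13}
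$$

The initial subsequence was arbitrary, so this proves convergence in measure. □

### Appendix 3.4: Proof of Theorem 4

*Proof* In each quadrant, put $t_j=|\cot\theta_j|$. Then $\kappa=t_1t_2$, the disk is given by $\kappa<1$, and $d\Theta=dt_1\,dt_2/((1+t_1^2)(1+t_2^2))$. So the distribution of $\kappa$ under $d\Theta$ has density

$$
4\int_0^\infty\frac{t\,dt}{(1+t^2)(t^2+\kappa^2)}=\frac{4\log(1/\kappa)}{1-\kappa^2},\qquad0<\kappa<1,\tag{14}
$$

and total mass $\pi^2/2$. The substitution $\kappa=(1-t)/(1+t)$ gives, for $l\ge1$,

$$
\int_{\{k>l\}}d\Theta=4\int_0^{1/(4l^2-1)}\frac{\operatorname{artanh}t}{t}\,dt=4\sum_{p=1,3,5,\ldots}\frac1{p^2(4l^2-1)^p}.\tag{15}
$$

Summing over $l$ and adding $\pi^2/2$, we find $\int k\,d\Theta=2\pi^2c_*<\infty$.

We now work in the coordinates $\Theta$. Fix $\varepsilon>0$, an integer $R>1/\varepsilon$, and a finite union $E\subset U$ of closed squares with $\int_{\Omega\setminus E}k\,d\Theta<\varepsilon$. Two distinct points of $\Lambda_{m,x}$ either differ by a period, or their coordinate sums differ by at least $2\pi/k(x)$. Since $k$ is bounded on $E$, we can choose $0<\eta<\min(\varepsilon,1)$ such that, for $x\in E$, the closed disks of radius $\eta$ about these points are disjoint.

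Call $x\in E$ *good* if each such disk with center in $[0,2\pi R]^2$ has an interior whose $\mu_{m,x}$-mass is within a factor $1\pm\varepsilon$ of $4\pi^2/k(x)$. Along any subsequence satisfying (13), almost every $x\in E$ is eventually good. So the measure of the set of bad points tends to zero. Averaging over translates, we find a square grid of mesh $2\pi R/m$ with only $o(m^2)$ bad vertices in $E$.

From each grid square contained in $E$ whose lower left corner $x$ is good, take the points

$$
\Theta(x)+v/m,\qquad v\in\Lambda_{m,x}\cap[\pi,2\pi R-\pi)^2 .
$$

There are exactly $k(x)(R-1)^2$ of them. Let $Y_m$ be the set of all points taken. The disks of radius $\eta/m$ about these points are disjoint. Their masses are as stated up to a factor $1\pm\varepsilon+o(1)$, since $W$ is continuous and positive on $E$ and $k$ is constant on each square.

The measures $n^{-1}\sum_{y\in Y_m}\delta_y$ converge to $(1-1/R)^2\,1_E\,k\,d\Theta/(2\pi^2)$. The total mass of the disks is at least $(1-\varepsilon)(1-1/R)^2q(E)-o(1)$, while $\mu_m(\Omega)=q(\Omega)$. Letting $\varepsilon$ tend to zero sufficiently slowly with $m$ gives the required sets. Each $\Delta_y$ meets $\mathbf{supp}\,\mu_m$, so $N_m\ge|Y_m|$. □

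### Appendix 3.5: Proof of Theorem 5

In phase 1 the clusters have fewer parameters than there are local moment constraints. We turn this observation into a volume estimate.

*Proof* Let $V=\{x\in\Omega_0:\kappa<1/2\}$. The ellipse $\{Q_x<1\}$ has area $\pi/\sqrt{1-\kappa^2}$. By (14) and (15),

$$
\gamma:=\frac1{2\pi^2}\int_V\frac{\pi\,d\Theta}{\sqrt{1-\kappa^2}}=\frac13+\frac{2\log2}{\sqrt3\,\pi}>0.588,
\qquad
c_1:=\frac1{2\pi^2}\int_Vd\Theta<0.182 .
$$

By Theorem 4, at least $(c_*-c_1-o(1))n$ support points of $\mu_m$ lie outside $V$. Fix $0<\varepsilon<1/2$ and put $M=\lfloor(1-2\varepsilon)\gamma n/3\rfloor$. Let $\mathcal B_m$ be the set of positive weights for which some feasible measure of (1) has at most $M$ support points in $V$. It is relatively closed, by weak compactness and because $V$ is open.

We show that a given ball of positive weights is not contained in $\mathcal B_m$ once $m$ is large. Then $\bigcap_{m\ge m_0}\mathcal B_m$ is nowhere dense for each $m_0$. Taking a sequence $\varepsilon\to0$ proves the theorem, since $\gamma/3-c_1>0.014$.

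Choose finitely many disjoint closed $\Theta$-squares $E\subset V$ of a common side $\ell$. For each, choose a cutoff $\chi_E\in C_c^\infty(V)$ equal to one on $E$, and a closed centered ellipse $\Xi_E$ on which $Q_x<1$ for all $x\in\mathbf{supp}\,\chi_E$. We can do this so that the cutoffs have disjoint supports and

$$
\frac1{2\pi^2}\sum_E\ell^2\,|\Xi_E|>(1-\varepsilon)\gamma .
$$

Consider the functions $\chi_Ee^{i\zeta\cdot\Theta}$ with $\zeta\in(2\pi/\ell)\mathbf Z^2\cap m\Xi_E$. Replace each conjugate pair by its real and imaginary parts. For large $m$ this gives real functions $f_1,\ldots,f_K$ with $(1-\varepsilon)\gamma n\le K=O(m^2)$. On the union of the squares they are orthogonal for $d\Theta$, with squared norms at least $\ell^2/2$.

As $w$ ranges over the given ball, the vectors $(q(f_1),\ldots,q(f_K))$ cover a cube of side $m^{-3}$ when $m$ is large. Indeed, by orthogonality, any change $t\in\mathbf R^K$ in this vector is produced by a measurable perturbation of $w$ with supremum norm $O(K\|t\|_\infty)$. Continuous perturbations with the same bound produce a convex set whose closure contains all these changes. So the vectors cover the interior of a cube with side of order $m^{-2}$.

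On the other hand, suppose $\mu\ge0$ has bounded mass and at most $M$ support points in $V$. Then $(\mu(f_1),\ldots,\mu(f_K))$ is a function of $3M$ bounded parameters, with Lipschitz constant $O(m^3)$ in the maximum norms. Fix $A>7/\varepsilon$. For large $m$, these vectors are covered by $m^{3M(A+4)}$ cubes of side $m^{-A}/2$.

By Lemma 1(a), the concentric cubes of side $m^{-A}$ cover the vectors $(q(f_1),\ldots,q(f_K))$ for all $w\in\mathcal B_m$ in the given ball. Since $3M\le(1-\varepsilon)K$, their total volume is at most

$$
m^{3M(A+4)-AK}\le m^{(4-\varepsilon A)K}<m^{-3K}.
$$

So $\mathcal B_m$ does not contain the ball. □

### Appendix 3.6: Proof of Theorem 6

*Proof* Extend a measure $\mu$ on the rectangle to a periodic measure $\bar\mu$ on the plane by summing its images under the group generated by reflections in the sides. Use the coordinates

$$
s_1=b_2x_2+b_1x_1+\pi,\qquad s_2=b_2x_2-b_1x_1+\pi .
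$$

Then $-2r=\cos s_1+\cos s_2$. The function $e^{i\xi\cdot s}$ has Laplacian eigenvalue $\lambda Q(\xi)$, where $Q$ is the form (3) with $\kappa=(b_1^2-b_2^2)/\lambda$. Formula (4) gives the stated value of $k$.

Symmetrizing the periodic exponentials gives the Neumann eigenfunctions. So $\mu\ge0$ is feasible exactly when the Fourier transform of $\bar\mu-dx$, in the coordinates $s$, vanishes on $\{Q<1\}$. In that case, the distribution of $s\in\mathbf T^2$ under $\bar\mu$, normalized over one period, satisfies the constraints of Theorem 2.

The set $\{x:s\in P_{k,1}\}$ is invariant under the reflection group, because $P_{k,1}$ is invariant under $s\mapsto-s$ and under interchange of coordinates. By Lemma 2, exactly one feasible measure is supported on this set, and its extension has equal weights. By Theorem 2 with $\beta=1$, this measure is optimal and every optimal measure is supported on the same set. The description of the nodes follows from

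$$
P_{k,1}=\bigl\{(t,t):\ t=(2l+1)\pi/(2k)-\pi/2,\ \ 0\le l<k\bigr\}.
$$

Since $kb_2=O(\sqrt\lambda)$, counting nodes and eigenvalues gives

$$
N=\frac{kb_1b_2}{2a_1a_2}+O(\sqrt\lambda),\qquad n=\frac{\pi\lambda}{4a_1a_2}+O(\sqrt\lambda).
$$

Define $\alpha\in(0,\pi/2]$ by $\tan(\alpha/2)=b_2/b_1$. Then $N/n=k\sin\alpha/\pi+o(1)$, with $k=\lceil1/(2\sin(\alpha/2))\rceil$. As $\alpha$ varies, $k\sin\alpha$ fills $[\sqrt3/2,1]$ for $k=1$ and $[\sqrt{15}/4,\sqrt3)$ for $k=2$. For $k\ge3$ it lies in $[\sqrt{15}/4,3/2]$. The angles arising from arbitrarily large eigenvalues are dense in $(0,\pi/2]$, which gives the stated set of limit points. □

## References

1. G. Allaire. Homogenization and two-scale convergence. *SIAM Journal on Mathematical Analysis*, 23(6):1482–1518, 1992.
2. L. Bos, M. Caliari, S. De Marchi, M. Vianello, and Y. Xu. Bivariate Lagrange interpolation at the Padua points: The generating curve approach. *Journal of Approximation Theory*, 143(1):15–25, 2006.
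3. C. Dunkl and Y. Xu. *Orthogonal Polynomials of Several Variables*. Cambridge University Press, Cambridge, 2nd edition, 2014.
4. X. Huang. Polynomial spaces are locally Paley–Wiener: Spectral geometry and sampling redundancy. arXiv:2611.25844, 2026.
5. J. Jakeman and A. Narayan. Generation and application of multivariate polynomial quadrature rules. *Computer Methods in Applied Mechanics and Engineering*, 338:134–161, 2018.
6. S. Karlin and W. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, New York, 1966.
7. A. Kroó and D. Lubinsky. Christoffel functions and universality in the bulk for multivariate orthogonal polynomials. *Canadian Journal of Mathematics*, 65(3):600–620, 2013.
8. W. Peirce. Numerical integration over the planar annulus. *Journal of the Society for Industrial and Applied Mathematics*, 5(2):66–73, 1957.
9. C. Riener and M. Schweighofer. Optimization approaches to quadrature: New characterizations of Gaussian quadrature on the line and quadrature with few nodes on plane algebraic curves, on the plane and in higher dimensions. *Journal of Complexity*, 45:22–54, 2018.
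10. C. Riener and E. Teixeira Turatti. Quadrature rules with few nodes supported on algebraic curves. arXiv:2509.06643, 2025.
11. W. Rudin. *Real and Complex Analysis*. McGraw-Hill, New York, 3rd edition, 1987.
12. E. Ryu and S. Boyd. Extensions of Gauss quadrature via linear programming. *Foundations of Computational Mathematics*, 15(4):953–971, 2015.
13. G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, Providence, 4th edition, 1975.
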